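# An overlap gap in the over-constrained K-SAT model for every K ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crisanti, Leuzzi and Parisi found numerically that the order parameter of over-constrained 3-SAT is continuous down to zero temperature. We prove that this picture holds for no longer clause. In the Gaussian spin glass describing K-SAT with many clauses, for every K ≥ 4 and every temperature including zero, the smallest overlap is an isolated point of the support of the Parisi measure. Two consequences follow for K ≥ 4. Random Max-K-SAT at sufficiently large clause density α has the overlap gap property, and local algorithms of bounded radius miss its optimum by order √α clauses per variable. Moreover, any sufficiently regular continuous solution of the zero-temperature equations in the Sommers gauge gives an energy strictly above the ground state.

## 1. Introduction

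When a random Boolean formula has too many clauses to be satisfied, one looks for the assignment that violates the fewest. The difficulty of this task is tied to the arrangement of the nearly optimal assignments. If their mutual overlaps fill an interval, one may hope to reach them by small steps. If a range of overlaps is forbidden, whole classes of algorithms fail.

Leuzzi and Parisi [1] observed that K-SAT with many clauses reduces to a fully connected spin glass, and Panchenko [2] proved this. For K = 3, Crisanti, Leuzzi and Parisi [3] integrated the equations of infinite replica symmetry breaking (∞-RSB). Their order parameter q(x) leaves its first plateau continuously, as in the Sherrington–Kirkpatrick (SK) model in a field. They reached zero temperature by using the gauge of Sommers and Dupont [4], and proposed the method for any mixture of p-spin interactions. We ask how far this picture and this method extend in K.

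Rigorous results have since gone in two directions. In the first, infinitely many steps of symmetry breaking are known to be needed at zero temperature [5]. For the zero-field SK model the overlaps are now known to fill an interval [6, 7]. In the absence of gaps, message passing finds near-ground states [8, 9].

In the second direction, overlap gaps obstruct local algorithms [10]. Chen, Gamarnik, Panchenko and Rahman [11] found a gap in pure even p-spin models with p ≥ 4. Chou et al. [12] asked which constraint problems have one at large density. Jones et al. [13] showed that gaps pass from the spin glass to the constraint problem, and deduced hardness for predicates whose nonconstant Fourier components all have even degree at least four. These gaps come from the absence of one- and two-spin terms, and a K-SAT clause contains both. For K-SAT itself, the gap results we know require K to be sufficiently large [14, 15].

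Here we prove that there is a gap directly above the smallest overlap for every K ≥ 4 (Theorem 1). Granted the numerical results of [3], this range of K is optimal. The case K = 4 is delicate: for the simplest magnetization profile, the condition needed for continuity fails by only about four per cent. At low temperature the profile is not known explicitly, so we must control every profile that the Parisi equation can produce.

Sections 2 and 3 define the model and its variational description. In Section 4 we derive the conditions that a continuous solution must satisfy, and in Section 5 we show that they are incompatible. Section 6 treats the Sommers gauge (Theorem 2) and random formulae (Theorem 3).

## 2. The over-constrained K-SAT model

A formula has a Poisson(αN) number of clauses. Each has K independent uniform indices and K independent uniform signs. The number of clauses violated by $\sigma\in\{\pm1\}^N$ is

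$$\mathcal H(\sigma)=\sum_j\prod_{k=1}^K\frac{1+\epsilon_{jk}\sigma_{i_{jk}}}{2}.$$

Let $R(\sigma,\sigma')=N^{-1}\sum_i\sigma_i\sigma_i'$. Let $\mathcal G$ be the centred Gaussian process with covariance $N\xi(R)$, where

$$\xi(q)=(1+q)^K-1 .$$

Panchenko's theorem [2] states that for large α, uniformly in N,

$$\frac1N\mathbb E\min\mathcal H=\frac{\alpha}{2^K}-\frac{\sqrt\alpha}{2^K}\,\frac1N\mathbb E\max\mathcal G+O(\alpha^{1/3}).\tag{1}$$

The linear term of ξ is a Gaussian external field of variance K. All temperatures below refer to $\mathcal G$. We write Z for a standard Gaussian variable and φ for its density.

## 3. The Parisi functional

Let $\mathcal L$ be the set of right-continuous integrable functions $\gamma\ge0$ on [0,1) that have bounded variation on compact subintervals. For $0<\beta\le\infty$, let $\mathcal U_\beta$ consist of those that are nondecreasing and at most β. Primes on functions of (q,y) denote y-derivatives. The Parisi equation is

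$$\partial_q\Phi=-\tfrac12\xi''(q)\big(\Phi''+\gamma\,\Phi'^2\big),\qquad \Phi(1,y)=\beta^{-1}\log2\cosh\beta y,\tag{2}$$

with $\Phi(1,y)=|y|$ when β = ∞. The functional is

$$\mathcal P(\gamma)=\mathbb E\,\Phi(0,\sqrt K Z)-\tfrac12\int_0^1q\,\xi''\gamma\,dq .$$

The limit of $(\beta N)^{-1}\mathbb E\log\sum_\sigma e^{\beta\mathcal G(\sigma)}$ is $\min_{\mathcal U_\beta}\mathcal P$ [16]. At β = ∞ this minimum is $P_K=\lim N^{-1}\mathbb E\max\mathcal G$ [17, 18]. For the minimizer, $d\gamma$ is the Parisi measure, up to normalization.

Define the magnetization $m=\Phi'$, the susceptibility $u=\Phi''$, and

$$dY_q=\xi''\gamma\,m(q,Y_q)\,dq+\sqrt{\xi''}\,dB_q,\qquad Y_0=\sqrt KZ,\qquad \Gamma(q)=\mathbb E\,m(q,Y_q)^2 .$$

We use the following standard facts [8, 17, 19, 20]. They hold for each value of the external field and may be averaged over it.

* $\Phi(q,\cdot)$ is even and convex, and $\Phi-|y|$ is bounded. In the uniform norm, Φ depends continuously on the boundary datum and on $\gamma\in L^1$. Away from q = 1, its y-derivatives are continuous and bounded, uniformly over locally bounded families of γ. Hence approximations by step functions and finite β converge there with all y-derivatives.
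* $M_q=m(q,Y_q)$ is a martingale. At β = ∞ it ends at $M_1=\operatorname{sign}Y_1$, and it attains the supremum, over adapted controls $|A|\le1$, in

$$\mathbb E\Phi(0,Y_0)=\sup_A\mathbb E\Big[\Big|Y_0+\int_0^1\xi''\gamma A\,dq+\int_0^1\sqrt{\xi''}\,dB\Big|-\tfrac12\int_0^1\xi''\gamma A^2dq\Big].\tag{3}$$

* The derivative of $\mathcal P$ in an admissible direction δγ is

$$\tfrac12\int_0^1\xi''(q)\,(\Gamma(q)-q)\,\delta\gamma(q)\,dq.\tag{4}$$

For the minimizer put

$$f(q)=\int_q^1\xi''(r)(\Gamma(r)-r)\,dr.$$

Mass of $d\gamma$ may be moved or deleted, so (4) shows that f attains its minimum over [0,1] at each point of the support. Since Γ(0) > 0, we have f′(0) < 0, and 0 is not in the support. Therefore

$$\Gamma(q)=q\quad\text{on }\operatorname{supp}d\gamma\subset(0,1).\tag{5}$$

At β = ∞ mass may also be added. Then f ≥ 0, with equality on the support.

The support is not empty. At finite β we have Γ(1) < 1, so f < 0 near 1 and γ ≡ 0 could be improved. At β = ∞ the minimizer is even unbounded, by the following argument (compare [5]). Suppose the drift of Y were bounded. For q near 1, the event $|Y_q|\le\sqrt{1-q}$ would have probability at least $c\sqrt{1-q}$, and on it each sign of $Y_1$ would have conditional probability bounded below. This gives $1-\Gamma(q)\ge c'\sqrt{1-q}$, hence f < 0 near 1, which is impossible.

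## 4. The ∞-RSB equations near the smallest overlap

### 4.1 Shape of the susceptibility

Set

$$v=-u'/u,\qquad H=v'+\tfrac12v^2,\qquad w=2\gamma u .$$

**Lemma 1.** *Let $\gamma\in\mathcal U_\beta$, q < 1 and γ(q) > 0. Then u > 0, v′ is bounded, and on y > 0:*

*(a) $v'\ge w$;*

*(b) H is nondecreasing; equivalently, $v'/u$ is nondecreasing;*

*(c) $v/y$ is nonincreasing.*

Inequality (a), and the method of propagating such inequalities by the maximum principle, are from Lopatto [6]; see also [7].

*Proof.* First take β finite and γ a step function, and use the backward time $\tau=\xi'(1)-\xi'(q)$.

We check that v and its derivatives are bounded. Initially $\Phi=y+\text{const}+O(e^{-2\beta y})$ as y → +∞, with the same error for all derivatives, and $u\ge ce^{-2\beta|y|}$. On a step with datum $\Phi_0$, write $e^{\gamma\Phi_0}=Ae^{\gamma y}(1+\rho(y))$. Because γ ≤ β, we have $|\rho^{(j)}(y)|\le C_je^{-2\beta y}$ on the whole line. The function $e^{\gamma\Phi}$ solves the heat equation, which preserves this form. Also, u is at least the average of $\Phi_0''$ under the Gaussian kernel tilted by $e^{\gamma\Phi_0}$, which preserves the lower bound. Thus every $u^{(j)}/u$ is bounded.

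On a step let $L=\partial_\tau-\frac12\partial_y^2+(v-\gamma m)\partial_y$. Differentiating (2) gives

$$Lu=\gamma u^2-uv^2,\qquad Lv=2\gamma uv,\qquad L(g')=(Lg)'+(\gamma u-v')g'$$

for any smooth g. Put $k=v'-w$, $J=H'=u\,(v'/u)'$ and $n=v-yv'$. Then $LH=-\frac32v'k$, and

$$\begin{aligned}Lk&=(\gamma u-v')k,\\ LJ&=4(\gamma u-v')J+3vv'k,\\ Ln+n'/y&=(2\gamma u-v')n+\gamma\big[v'(m-yu)+2yuv^2\big].\end{aligned}$$

At τ = 0 we have $v=2\beta\tanh\beta y$, so k ≥ 0, J = 0 and n ≥ 0. When τ crosses a jump, γ decreases. Hence k increases, while J and n are unchanged.

The maximum principle on the line gives k ≥ 0. Therefore $v,v'\ge0$ and $m\ge yu$ on y > 0, so the other two source terms are nonnegative. Both J and n vanish at y = 0, and the maximum principle on the half-line gives J, n ≥ 0. In all three cases $e^{C\tau}(1+y^2)$ is a barrier, and the singular term acts on it with the favourable sign.

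The general case follows by approximation. Along the approximation, $u(0)=\max u$ stays bounded below because $\Phi-|y|$ is uniformly bounded. Thus

$$0\le v'\le v/y\le v'(0)=-u''(0)/u(0)\le C.$$

This gives $u\ge u(0)e^{-Cy^2/2}$, so all the assertions pass to the limit. ∎

### 4.2 Conditions for leaving the plateau continuously

Suppose that $\gamma\in\mathcal U_\beta$ satisfies

$$\gamma=0\text{ on }[0,q_0),\qquad \Gamma(q_j)=q_j\text{ for a sequence }q_j\downarrow q_0,\ q_j>q_0.\tag{6}$$

Let $s_0=\xi'(q_0)$. Use the time $s=\xi'(q)/s_0$ and the field $z=y/\sqrt{s_0}$, and multiply u, v and γ by $\sqrt{s_0}$. Lemma 1 is invariant under this scaling. At s = 1 the field is a standard Gaussian variable, and

$$1+q(s)=(1+q_0)s^\nu,\qquad \nu=\frac1{K-1}.$$

Along the diffusion, Itô's formula gives

$$dm=u\,dB,\qquad du=-\gamma u^2ds+u'dB,\qquad du'=-3\gamma uu'\,ds+u''dB .$$

Therefore $(\Gamma-q)_s=\mathbb Eu^2-q_s$ and, almost everywhere,

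$$(\Gamma-q)_{ss}=2\,\mathbb Eu^3\,(G-\gamma),\qquad G=\frac{\mathbb Eu'^2-q_{ss}}{2\,\mathbb Eu^3}.$$

By (6), Γ − q and its first derivative vanish at s = 1. Moreover, G − γ cannot have a strict constant sign immediately to the right of 1. Thus G(1) = γ(1). Since γ is nondecreasing, the right derivative of G at 1 must be nonnegative. It exists by right continuity of γ, and equals

$$\frac{\mathbb E[u''^2-12\gamma uu'^2+6\gamma^2u^4]-q_{sss}}{2\,\mathbb Eu^3}.$$

From here to the end of Section 5 all functions are taken at s = 1. Write $\langle g\rangle=\mathbb E[u(Z)^2g(Z)]/\mathbb Eu(Z)^2$. We have shown that (6) implies

$$1+\mathbb Em^2=(K-1)\,\mathbb Eu^2,\tag{7}$$

$$\langle w\rangle=\langle v^2\rangle+1-\nu,\tag{8}$$

$$Q:=\big\langle(v'-v^2)^2-6wv^2+\tfrac32w^2\big\rangle\ge(1-\nu)(2-\nu).\tag{9}$$

Lemma 1 applies because γ(1) = G(1) > 0. Equations (7) and (8) correspond to the marginality and gauge relations of [3]. A slope test like (9) is used in the physics literature at the instability of the replica-symmetric solution, where the profile is explicit; see for instance [21].

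## 5. No continuous departure for K ≥ 4

We assume (6) and derive a contradiction. All functions that we average are even, so we regard ⟨·⟩ as an average over z > 0, with decreasing density $\pi\propto u^2\varphi$. Covariances refer to this average. We often use Chebyshev's inequality: two nondecreasing functions have nonnegative covariance.

Put

$$a=\langle v^2\rangle,\qquad b=\langle zv\rangle,\qquad h=\langle H\rangle,\qquad S=2v+z.$$

For odd g, integration by parts gives $\langle g'\rangle=\langle gS\rangle$. In particular,

$$\langle z^2\rangle=1-2b,\qquad\langle v'\rangle=2a+b,\qquad h=\tfrac52a+b.\tag{10}$$

Cauchy–Schwarz gives $b^2\le a(1-2b)$, or equivalently

$$b+\tfrac12b^2\le h(1-2b).\tag{11}$$

Lemma 1(a) and (8) give

$$a+b\ge1-\nu.\tag{12}$$

### 5.1 Comparison with a single spin

For λ > 0 consider the profile $\tilde m=\tanh\lambda z$. It has $\tilde u=\lambda\operatorname{sech}^2\lambda z$, $\tilde v=2\lambda\tanh\lambda z$ and constant $\tilde H=2\lambda^2$. Denote its density by $\tilde\pi$ and its average by $[\cdot]_\lambda$. With $I(z)=\exp\frac12\int_0^z(v+\tilde v)$ we have

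$$\big((v-\tilde v)I\big)'=(H-2\lambda^2)I.\tag{13}$$

By Lemma 1(b), $(v-\tilde v)I$ starts at zero, is first nonincreasing, and is then nondecreasing. So $v-\tilde v$ changes sign at most once, from − to +.

**Lemma 2.** *If K = 4 then h ≤ 2.01, and if K ≥ 5 then h ≤ 4/3. In both cases b ≥ 0.58a.*

*Proof. Step 1: matching the variance.* As λ runs over (0,∞), $[z^2]_\lambda$ runs from 1 to 0. Choose λ with $[z^2]_\lambda=\langle z^2\rangle$.

By (13), $\pi/\tilde\pi$ first increases and then decreases. Two densities with the same second moment cannot cross exactly once. So, unless they coincide, $\{\pi>\tilde\pi\}$ is a bounded interval. If g is a convex function of z², subtracting its chord over that interval gives

$$\langle g\rangle\le[g]_\lambda.\tag{14}$$

The function $z\tilde S=z^2+4\lambda z\tanh\lambda z$ is concave in z². Hence $\langle z(S-\tilde S)\rangle\le1-[z\tilde S]_\lambda=0$. Now S/z is positive and nonincreasing, while $S-\tilde S$ changes sign from − to +. Comparing S/z with its value at the crossing gives $\langle S(S-\tilde S)\rangle\le0$. Since $\tilde S'$ is convex in z², we obtain

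$$\langle S^2\rangle\le\langle S\tilde S\rangle=\langle\tilde S'\rangle\le[\tilde S']_\lambda=[\tilde S^2]_\lambda .$$

The two profiles have the same b, and $\langle S^2\rangle=4a+2b+1$. Thus $a\le[\tilde v^2]_\lambda$, and (10) yields

$$h\le2\lambda^2.\tag{15}$$

*Step 2: bounding λ.* Fix $\ell<\sqrt{\pi/2}$, and let $m_\ell=\tanh\ell z$ and $u_\ell=m_\ell'$. Cauchy–Schwarz gives $m(z)^2\le m_\ell(z)\int_0^zu^2/u_\ell$. Apply this at z = ∞, where m = 1, and at z = |Z|. We get

$$\frac{1+\mathbb Em^2}{\mathbb Eu^2}\le\langle\Omega\rangle,\qquad\Omega(z)=\frac{1+2\int_z^\infty m_\ell\varphi}{2u_\ell(z)\varphi(z)},$$

with equality when $m=m_\ell$.

Up to a constant factor, $\Omega=V\cosh^2\ell z$, where $V=e^{z^2/2}(1+2\int_z^\infty m_\ell\varphi)\ge1$. The function

$$V'/z=V-\sqrt{2/\pi}\;m_\ell/z$$

is positive. Hence V increases, and so does V′/z. Thus V, and with it Ω, is increasing and convex in z².

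If λ ≥ ℓ, the density of $[\cdot]_\lambda$ relative to $[\cdot]_\ell$ is nonincreasing. Then (7) and (14) give

$$K-1\le[\Omega]_\lambda\le[\Omega]_\ell=\frac{2-\mathbb E\operatorname{sech}^2\ell Z}{\ell^2\,\mathbb E\operatorname{sech}^4\ell Z}.\tag{16}$$

*Step 3: the integrals.* The density proportional to $\operatorname{sech}^{2n}z$ has characteristic function $\prod_{j\ge n}(1+t^2/4j^2)^{-1}$. It is therefore a mixture of centred Gaussians, with mean variance $\kappa_n=\frac12\sum_{j\ge n}j^{-2}$. Here $\kappa_1<0.8225$ and $\kappa_2<0.3225$. Jensen's inequality gives

$$\mathbb E\operatorname{sech}^2\ell Z\ge\frac{2}{\sqrt{2\pi(\ell^2+\kappa_1)}},\qquad \mathbb E\operatorname{sech}^4\ell Z\ge\frac{4/3}{\sqrt{2\pi(\ell^2+\kappa_2)}}.$$

At ℓ² = 2/3 these exceed 0.65 and 0.53, so the right side of (16) is less than 4. For K ≥ 5 we conclude that λ² < 2/3, and h ≤ 4/3.

For K = 4 we need

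$$\mathbb E\operatorname{sech}^2Z>0.6056,\qquad\mathbb E\operatorname{sech}^4Z>0.4643 .$$

The trapezoidal sums with step 1/2 are 0.60570… and 0.46441…. In the strip |Im z| ≤ 1.2 the integrands are analytic, with $L^1$ norm at most $e^{0.72}/\cos^4(1.2)<120$ on each horizontal line. The error is thus at most $240/(e^{4.8\pi}-1)<7\cdot10^{-5}$ [22, Theorem 5.1], which proves both bounds.

The quantity $\ell\,\mathbb E\operatorname{sech}^{2n}\ell Z=\int\operatorname{sech}^{2n}(z)\,\varphi(z/\ell)\,dz$ increases with ℓ. At ℓ = 1.0024 we therefore have

$$3\ell^2\,\mathbb E\operatorname{sech}^4\ell Z+\mathbb E\operatorname{sech}^2\ell Z>1.3929\,\ell+0.6056/\ell>2.0003 .$$

So the right side of (16) is less than 3. Hence λ < 1.0024, and h ≤ 2.01.

*Step 4: the ratio b/a.* Multiplying a Gaussian mixture by φ changes each variance r into r/(1+r), and tilts its weight by $(1+r)^{-1/2}$. The inequalities of Chebyshev and Jensen then give $[z^2]_\lambda\le\kappa_2/(\lambda^2+\kappa_2)$. By (10) and (15), $b\ge h/(2h+1.29)$. Therefore

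$$\frac ba=\frac{2.5\,b}{h-b}\ge\frac{2.5}{2h+0.29}\ge0.58.\qquad∎$$

### 5.2 The case K ≥ 5

With h ≤ 4/3, inequality (11) gives b < 0.35. Hence $a+b=0.4h+0.6b<0.744$. But (12) requires a + b ≥ 3/4, a contradiction.

### 5.3 The case K = 4

We show that Q < 10/9, contradicting (9). By (8),

$$\mu:=\langle w\rangle=a+\tfrac23 .$$

Inequality (11) can be written $(a+b)^2\le a^2+a$, so (12) gives a ≥ 1/3. With Lemma 2 and (11), this confines (a,b) to the polygon

$$a\ge\tfrac13,\qquad0.58a\le b\le0.386,\qquad \tfrac52a+b\le2.01.\tag{17}$$

Define

$$c=\langle wzv\rangle/\mu,\qquad C=\operatorname{Cov}(H,v^2)\ge0,\qquad D=\operatorname{Cov}(H,-w)\ge0 .$$

**The mixed moment.** Since $w'=-wv$, integration by parts with g = wz and g = wv gives

$$\langle wz^2\rangle=\mu(1-3c),\qquad\langle wv^2\rangle=\tfrac27\big(\mu(h-c)-D\big).\tag{18}$$

Cauchy–Schwarz then gives $c+\frac12c^2\le h(1-3c)$. Hence c ≤ 0.2805.

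**The variance of H.** Every nondecreasing g of polynomial growth satisfies

$$\operatorname{Cov}(g,v')\le0.\tag{19}$$

To see this, let $T(z)=\int_0^z(\langle g\rangle-g)\pi\ge0$. Its derivative is nonincreasing for as long as it is positive, so $T\ge zT'$ everywhere. By Lemma 1(c),

$$\operatorname{Cov}(g,v')=-\int_0^\infty T'v'\,dz=\int_0^\infty(T-zT')\,(v/z)'\,dz\le0 .$$

Taking g = H gives

$$\operatorname{Var}H\le C/2.\tag{20}$$

**The fourth moment.** Integration by parts gives $3\langle v^2v'\rangle=2\langle v^4\rangle+\langle zv^3\rangle$. Chebyshev's inequality with weight v², applied to z/v and v², gives $\langle zv^3\rangle\ge(b/a)\langle v^4\rangle$. Thus

$$3(ha+C)=3\langle Hv^2\rangle\ge(\tfrac72+b/a)\langle v^4\rangle\ge4.08\,\langle v^4\rangle.\tag{21}$$

Also, (19) with g = v² gives $(2+b/a)\langle v^4\rangle\le3a(2a+b)$, that is, $\langle v^4\rangle\le3a^2$. Using (19) once more,

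$$C\le\tfrac12\operatorname{Var}(v^2)\le a^2.\tag{22}$$

**The variance of w.** We first bound w(0). Fix z > 0, and now choose λ so that $\tilde v(z)=v(z)$. By (13), $v\le\tilde v$ on [0,z]. With $t=\tanh\lambda z$ we therefore have

$$w(z)/w(0)\ge1-t^2,\qquad zv(z)=2t\operatorname{artanh}t\ge\frac{2t^2}{1-t^2/3}.$$

The last inequality holds term by term in the power series. Together these give

$$w(0)-w\le\tfrac16\,zv\,\big(2w(0)+w\big).$$

Averaging and rearranging,

$$2\big(w(0)-\mu\big)\le\frac{2b+c}{3-b}\,\mu\le0.403\,\mu.\tag{23}$$

Take any $\varepsilon\ge\min(1,\,0.403\mu/a)$, and put $U=w+\varepsilon v^2/2$. Then $U'=v(\varepsilon v'-w)$, so by Lemma 1(b) U is first nonincreasing and then nondecreasing. Moreover $U(0)\le\langle U\rangle$. This follows from Lemma 1(a) if ε ≥ 1, and from (23) otherwise.

Thus $U-\langle U\rangle$ changes sign only from − to +, and U has nonnegative covariance with every nondecreasing function. Applying this to H and to −w, and using (18), we get

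$$D\le\tfrac\varepsilon2C,\qquad\operatorname{Var}w\le\tfrac\varepsilon2\big(\mu a-\langle wv^2\rangle\big)=\tfrac\varepsilon7\big(\mu(a-b+c)+D\big).\tag{24}$$

**The final estimate.** Since $v'-v^2=H-\frac32v^2$,

$$Q=h^2+\operatorname{Var}H-3(ha+C)+\tfrac94\langle v^4\rangle-6\langle wv^2\rangle+\tfrac32\mu^2+\tfrac32\operatorname{Var}w .$$

Insert (18), (20), (21) and (24), and note that 3 − 6.75/4.08 > 1.345. The result is

$$Q\le F+\big(\tfrac12+\tfrac67\varepsilon+\tfrac3{28}\varepsilon^2-1.345\big)C,$$

$$F=h^2-1.345\,ha-\tfrac{12}7\mu(h-c)+\tfrac32\mu^2+\tfrac3{14}\varepsilon\mu(a-b+c).$$

F increases with c, so we set c = 0.2805.

Cut the polygon (17) at a = 0.56 and a = 0.63. On the three pieces we may take ε = 1, 0.885 and 0.83, respectively. On the first, the coefficient of C is less than 0.12, so (22) gives $Q\le F+0.12a^2$. On the other two the coefficient is negative, so Q ≤ F.

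As a polynomial in (a,h), F has quadratic part

$$h^2-\big(1.345+\tfrac{12}7+\tfrac3{14}\varepsilon\big)ah+\big(\tfrac32+\tfrac34\varepsilon\big)a^2 .$$

This is positive in the directions (0,1), (1,0), (1,2.5) and (1,3.08). So each bound is convex in b at fixed a, and convex along every edge of its piece. Its maximum is therefore at a vertex. The values at the twelve vertices, rounded up, are as follows.

| ε | bound | vertices on | value at b = 0.58a | value at b = 0.386 |
|---|---|---|---|---|
| 1 | F + 0.12a² | a = 1/3 | 0.919 | 0.893 |
| 1 | F + 0.12a² | a = 0.56 | 1.069 | 1.093 |
| 0.885 | F | a = 0.56 | 1.016 | 1.042 |
| 0.885 | F | a = 0.63 | 1.088 | 1.100 |
| 0.83 | F | a = 0.63 | 1.079 | 1.092 |
| 0.83 | F | h = 2.01 | 1.106 | 1.108 |

Hence Q ≤ 1.108 < 10/9, which is the required contradiction.

So (6) is impossible for all K ≥ 4. Together with (5) and the last paragraph of Section 3, this proves our main result.

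**Theorem 1.** *Let K ≥ 4 and 0 < β ≤ ∞. If $\gamma\in\mathcal U_\beta$ vanishes on $[0,q_0)$, where $q_0<1$, then Γ(q) ≠ q on some interval $(q_0,q_0+\delta)$.*

*In particular, the smallest point $q_0$ of the support of the Parisi measure is positive and isolated. At β = ∞ the support has a next point $q_1\in(q_0,1)$.*

In the notation of [3], q(x) is either constant or jumps at the end of its first plateau.

## 6. Ground states of the highly constrained K-SAT problem

Let β = ∞ and K ≥ 4, and let γ be the minimizer. We know that f ≥ 0 and $f(q_0)=0$. By Theorem 1, f does not vanish identically on $(q_0,q_1)$. Choose $p_*$ in this interval with $f(p_*)>0$, and put

$$\gamma_p=\gamma+\theta\,\mathbf 1_{[q_0,p)}\in\mathcal L .$$

By (4), the derivative of $\mathcal P(\gamma_{p_*})$ at θ = 0 is $-f(p_*)/2$. Fix a sufficiently small $0<\theta\le q_0\gamma(q_0)$. By continuity in p, there are δ > 0 and $q_0<p_-<p_*<p_+<q_1$ such that

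$$\mathcal P(\gamma_p)\le P_K-\delta\qquad\text{for }p\in[p_-,p_+].\tag{25}$$

### 6.1 The Sommers gauge

The equations of [3] involve an overlap q(x) and a nonincreasing anomaly $\Delta_q(x)$. The Sommers gauge takes $\dot\Delta_q$ constant. Suppose that q is absolutely continuous, with $\dot q>0$ almost everywhere and q(1) = 1. Using q as the variable turns the zero-temperature equations into (2), with

$$\hat\gamma=-\dot\Delta_q/\dot q\ \text{ on }[\hat q,1),\qquad\hat\gamma=0\ \text{ on }[0,\hat q),\qquad\hat q=q(0).$$

Self-consistency becomes $\hat\Gamma(q)=q$ on $[\hat q,1)$, and the energy is $-\mathcal P(\hat\gamma)$. These equations do not require $\hat\gamma$ to be monotone.

Accordingly, call $\hat\gamma\in\mathcal L$ a *continuous solution* if, for some $\hat q<1$, it vanishes below $\hat q$ and satisfies $\hat\Gamma(q)=q$ on $[\hat q,1)$.

**Theorem 2.** *For K ≥ 4 we have $\inf_{\mathcal L}\mathcal P<P_K$. Any continuous solution is non-monotone and satisfies $\mathcal P(\hat\gamma)=\inf_{\mathcal L}\mathcal P$. Its energy is thus strictly above the ground-state energy $-P_K$.*

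*Proof.* The first assertion follows from (25), and non-monotonicity from Theorem 1. The rest is a convexity argument of the kind used in [8, 9].

Below $\hat q$ the field has no drift. Expanding $\hat m(\hat q,\cdot)$ in Hermite polynomials shows that $\hat\Gamma$ is there a power series in $s=\xi'(q)$ with nonnegative coefficients, and hence convex. The function q(s) is concave, and the two are tangent at $\hat q$. So $\hat\Gamma(q)\ge q$ everywhere.

For any $\gamma_1\in\mathcal L$, use the martingale $\hat M$ of $\hat\gamma$ as the control in (3), together with $|y|\ge\hat M_1y$. This gives

$$\mathcal P(\gamma_1)\ge\mathbb E\Big[\hat M_1\Big(Y_0+\int_0^1\sqrt{\xi''}\,dB\Big)\Big]+\tfrac12\int_0^1\xi''\gamma_1\,(\hat\Gamma-q)\,dq,$$

with equality for $\gamma_1=\hat\gamma$. The last integral is nonnegative, and it vanishes for $\gamma_1=\hat\gamma$. ∎

The infimum over $\mathcal L$ is the algorithmic threshold of [8, 9]. So whenever the method of [3] finds a continuous solution for K ≥ 4, it computes this threshold and misses the optimum. We do not assert that such a solution exists.

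### 6.2 Random formulae and local algorithms

Call two formulae *t-correlated* if the second is obtained from the first by redrawing all the signs of each clause, independently, with probability 1 − t. For t = 1 they coincide.

A *local algorithm* attaches i.i.d. random labels to the variables and clauses. It sets each spin by a fixed measurable rule applied to the signed and labelled neighbourhood of that spin in the factor graph. The rule and the radius may depend on α, but not on N.

**Theorem 3.** *For each K ≥ 4 there are η > 0 and $\alpha_0$ such that the following hold for every fixed $\alpha\ge\alpha_0$.*

*(i) With probability $1-O(e^{-cN})$, for some c > 0 and uniformly in $t\in[q_0,1]$, two t-correlated formulae have no assignments $\sigma^1,\sigma^2$ satisfying*

$$\mathcal H^j(\sigma^j)\le\min\mathcal H^j+\eta\sqrt\alpha N\quad(j=1,2),\qquad R(\sigma^1,\sigma^2)\in[p_-,p_+].$$

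*(ii) The output σ of any local algorithm satisfies $\mathcal H(\sigma)\ge\min\mathcal H+\frac12\eta\sqrt\alpha N$ with probability tending to one.*

The deduction from (25) follows the scheme of [11].

*Proof of (i).* Let $\mathcal G^1,\mathcal G^2$ be jointly Gaussian copies of $\mathcal G$ with cross-covariance $tN\xi(R)$, and let p ∈ (0,1) be an attainable overlap. We use the Guerra–Talagrand bound [23, §15.7] in its zero-temperature form [18, 19], with zero Lagrange multiplier. It applies because ξ is convex on [−1,1], the linear term being treated as an external field. For every $\zeta\in\mathcal U_\infty$ it reads

$$\frac1N\mathbb E\max_{R=p}\big(\mathcal G^1(\sigma^1)+\mathcal G^2(\sigma^2)\big)\le\mathbb E\Psi(0,\mathbf Y_0)-\int_0^1q\xi''\zeta\,dq-t\int_0^pq\xi''\zeta\,dq .$$

Here

$$\partial_q\Psi=-\tfrac12\xi''\big(\operatorname{tr}(A\nabla^2\Psi)+\zeta\,\nabla\Psi\cdot A\nabla\Psi\big),\qquad\Psi(1,\mathbf y)=|y_1|+|y_2|.$$

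The matrix A has unit diagonal. Its off-diagonal entry is t for q < p and 0 for q ≥ p. The vector $\mathbf Y_0$ is centred Gaussian with covariance KA(0).

For $p\in[p_-,p_+]$, take $\zeta=\gamma_p/(1+t)$ below p and ζ = γ from p on. This is nondecreasing because $\theta\le t\gamma(q_0)$. For q ≥ p we have $\Psi=\Phi_{\gamma_p}(q,y_1)+\Phi_{\gamma_p}(q,y_2)$. For q < p this sum is a supersolution, since

$$m_1^2+m_2^2+2tm_1m_2\le(1+t)(m_1^2+m_2^2).$$

The bound is therefore at most $2\mathcal P(\gamma_p)\le2P_K-2\delta$.

The interpolation of Chen and Panchenko [18, §2.1] does not depend on the set of allowed pairs. It gives, uniformly in N, p and t,

$$\frac1N\mathbb E\min_{R=p}(\mathcal H^1+\mathcal H^2)=\frac{2\alpha}{2^K}-\frac{\sqrt\alpha}{2^K}\,\frac1N\mathbb E\max_{R=p}(\mathcal G^1+\mathcal G^2)+O(\alpha^{1/3}).$$

Compare this with (1). For large α and N, the expected constrained minimum exceeds $2\,\mathbb E\min\mathcal H$ by at least $2^{-K}\delta\sqrt\alpha N$.

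Adding or changing one pair of corresponding clauses changes each of these minima by at most 2. They are therefore concentrated on the scale N, with exponentially small tails. A union bound over at most N + 1 values of p proves (i), with $\eta=2^{-K}\delta/4$.

*Proof of (ii).* First symmetrize the algorithm: flip each variable by an independent random sign, run the algorithm, and flip the output back. This preserves locality and the law of the excess energy.

Run it on two t-correlated formulae with the same labels, redrawing each flip with probability 1 − t. Given the graph and the labels, each output spin is a centred ±1 function of the clause signs and the flips. By the Efron–Stein decomposition, the mean overlap is

$$\chi_N(t)=\sum_{k\ge1}c_kt^k,\qquad c_k\ge0,\qquad\sum_kc_k=1.$$

Hence $\chi_N(t_N)=p_*$ for some $t_N\ge p_*>q_0$.

Neighbourhoods of fixed radius have bounded moments. The Efron–Stein inequality therefore shows that the overlap and $\mathcal H(\sigma)/N$ have variance O(1/N), uniformly in t.

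Suppose that the mean excess energy were at most $\frac34\eta\sqrt\alpha N$ along a subsequence. With probability tending to one, the two outputs would then form a pair forbidden by (i). So the mean excess is eventually larger than this, and concentration gives (ii). ∎

## 7. Conclusions

The continuous order parameter found in [3] for 3-SAT does not extend to any K ≥ 4. At every temperature, the equations that would let q(x) leave its first plateau continuously are incompatible with its monotonicity. At zero temperature this produces an overlap gap in sufficiently dense random Max-K-SAT, and it separates the optimum from the value of any continuous solution in the Sommers gauge.

The proof uses only the three shape properties of Lemma 1 and the Gaussian law of the field at the smallest overlap. It gives no estimate of the width of the gap, and it allows continuous symmetry breaking above the gap. We have not proved the absence of a gap for K = 3; for that case we rely on the numerical evidence of [3].

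## References

[1] L. Leuzzi and G. Parisi, J. Stat. Phys. 103 (2001) 679.

[2] D. Panchenko, *On the K-sat model with large number of clauses*, arXiv:1608.06256.

[3] A. Crisanti, L. Leuzzi and G. Parisi, *The 3-SAT problem with large number of clauses in the ∞-replica symmetry breaking scheme*, J. Phys. A 35 (2002) 481.

[4] H.-J. Sommers and W. Dupont, J. Phys. C 17 (1984) 5785.

[5] A. Auffinger, W.-K. Chen and Q. Zeng, *The SK model is infinite step replica symmetry breaking at zero temperature*, Comm. Pure Appl. Math. 73 (2020).

[6] P. Lopatto, *Full replica symmetry breaking in the Sherrington–Kirkpatrick model*, arXiv:2607.11756.

[7] H.-B. Chen, *FRSB in the SK spin glass: convergence to full-interval support at zero temperature*, arXiv:2607.18032.

[8] A. El Alaoui, A. Montanari and M. Sellke, *Optimization of mean-field spin glasses*, Ann. Probab. 49 (2021).

[9] M. Sellke, *Optimizing mean field spin glasses with external field*, Electron. J. Probab. 29 (2024).

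[10] D. Gamarnik and M. Sudan, *Limits of local algorithms over sparse random graphs*, Ann. Probab. 45 (2017).

[11] W.-K. Chen, D. Gamarnik, D. Panchenko and M. Rahman, *Suboptimality of local algorithms for a class of max-cut problems*, arXiv:1707.05386.

[12] C.-N. Chou, P. J. Love, J. S. Sandhu and J. Shi, *Limitations of local quantum algorithms on random Max-k-XOR and beyond*, arXiv:2108.06049.

[13] C. Jones, K. Marwaha, J. S. Sandhu and J. Shi, *Random Max-CSPs inherit algorithmic hardness from spin glasses*, arXiv:2210.03006.

[14] G. Bresler and B. Huang, *The algorithmic phase transition of random k-SAT for low degree polynomials*, FOCS 2021.

[15] E. C. Kızıldağ, *Sharp thresholds for the overlap gap property: Ising p-spin glass and random k-SAT*, arXiv:2309.09913.

[16] D. Panchenko, Ann. Probab. 42 (2014) 946.

[17] A. Auffinger and W.-K. Chen, *Parisi formula for the ground state energy in the mixed p-spin model*, arXiv:1606.05335.

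[18] W.-K. Chen and D. Panchenko, *Disorder chaos in some diluted spin glass models*, arXiv:1703.07211.

[19] W.-K. Chen, M. Handschy and G. Lerman, *On the energy landscape of the mixed even p-spin model*, Probab. Theory Relat. Fields 171 (2018).

[20] A. Jagannath and I. Tobasco, Proc. Amer. Math. Soc. 144 (2016) 3135.

[21] S. Franz, G. Parisi, M. Sevelev, P. Urbani and F. Zamponi, SciPost Phys. 2 (2017) 019.

[22] L. N. Trefethen and J. A. C. Weideman, *The exponentially convergent trapezoidal rule*, SIAM Rev. 56 (2014) 385.

[23] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. II, Springer (2011).
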